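\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\FDP}{\mathrm{FDP}^*}
\newcommand{\FNP}{\mathrm{FNP}^*}
\newcommand{\FDR}{\mathrm{FDR}^*}
\newcommand{\FNR}{\mathrm{FNR}^*}
\newcommand{\mFDR}{\mathrm{mFDR}^*}
\newcommand{\mFNR}{\mathrm{mFNR}^*}
\DeclareMathOperator{\defi}{def}

\title{Optimal Multiple Testing for the Realized Severity of Errors under Arbitrary Dependence}
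\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Sarkar and Zhao showed that thresholding a generalized local fdr is optimal, under arbitrary dependence, for severity-weighted error rates defined as ratios of expectations. This paper extends their theory to the realized false discovery and non-discovery proportions. Every rule is dominated in both proportions, up to a vanishing expected excess, by a generalized local fdr rule that reweights $N$ posterior draws. The excess vanishes uniformly over all dependence structures. For $m$ hypotheses and weights bounded away from zero and infinity, it is $O(\sqrt{\log N/N}+m^{-1/3})$. The result yields an oracle procedure that controls the weighted false discovery rate in finite samples and is asymptotically optimal among all procedures, with an analogue for exceedance control. Without reweighting, the best rule can be almost as poor as a coin toss. We also determine, up to constants in the exponent, how many candidate rejection sets are needed to dominate all rules.
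\end{abstract}

\noindent\textit{Keywords:} Bayes rule; Complete class; Compound decision theory; False discovery exceedance; Oracle procedure; Weighted false discovery proportion.

\section{Introduction}

A large-scale experiment is usually analyzed once, and it produces one set of discoveries with one proportion of errors. When signals differ in importance, this proportion should be weighted by their severity. The optimality theory for such weights concerns marginal error rates, whose numerators and denominators are averaged separately. Under dependence these rates can say very little about the experiment at hand.

We first outline that theory, which is due to \citet{HSZ} and builds on \citet{SC07,SC09}. The hypotheses $H_i:\mu_i=0$, $i=1,\ldots,m$, are tested under the model
\begin{equation}\label{model}
\begin{aligned}
\X\mid\mu,\theta&\sim f(\mathbf{x}\mid\mu),\\
\mu_i\mid\theta_i&\sim(1-\theta_i)I(\mu_i=0)+\theta_i h,\\
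\theta_i&\sim\mathrm{Bernoulli}(1-\pi_0),
\end{aligned}
\end{equation}
where $h$ is a distribution on the nonzero reals. The dependence within $\X$, $\mu$ and $\theta$ is unrestricted. A false null carries the severity $s(\mu_i)$. We assume throughout that
\begin{equation}\label{assume}
s>0\quad h\text{-almost everywhere},\qquad \int s\,dh<\infty .
\end{equation}
For instance, $s(\mu)=\mu^2$ is allowed whenever $h$ has a second moment. Put
\[
u_i=1-\theta_i,\qquad v_i=\theta_i s(\mu_i),\qquad w_i=u_i+v_i,
\]
and call $w_i$ the weight of $H_i$. A rule $\delta\in\{0,1\}^m$ is a function of $\X$ and of independent random numbers, and it rejects $H_i$ when $\delta_i=1$. Its weighted marginal rates are
\[
\mFDR(\delta)=\frac{E[\delta\cdot u]}{E[\delta\cdot w]},\qquad
\mFNR(\delta)=\frac{E[(\one-\delta)\cdot v]}{E[(\one-\delta)\cdot w]},
\]
with $0/0=0$. The generalized local fdr (Glfdr) is $T_i=E[u_i\mid\X]/E[w_i\mid\X]$. Theorem 2.2 of \citet{HSZ} states that a rule which thresholds the $T_i$ at a constant and has $\mFDR=\alpha$ minimizes $\mFNR$ among all rules with $\mFDR\le\alpha$.

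The errors actually committed are measured by
\[
\FDP(\delta)=\frac{\delta\cdot u}{\delta\cdot w},\qquad
\FNP(\delta)=\frac{(\one-\delta)\cdot v}{(\one-\delta)\cdot w}.
\]
We write $\FDR$ and $\FNR$ for their expectations. For $s\equiv1$, optimality theory has moved beyond marginal rates. \citet{HR} maximized the expected number of true discoveries under FDR control, allowing dependent statistics. \citet{NW} found the limiting FDR--FNR tradeoff, and its analogue for control with high probability, for independent and identically distributed tests. \citet{BFSS} treated control of the probability that the false discovery proportion exceeds a tolerance. They proved that the local fdr ranking is optimal in independent and in exchangeable Gaussian models, and gave a counterexample without exchangeability.

All of these solutions choose a cutoff along the local fdr ranking. With severities the denominators of the two proportions are unobserved, and we show that no cutoff along the Glfdr ranking need come close to optimal.

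Our main theorem identifies what replaces this ranking. We add to the posterior means in $T_i$ non-negative multiples of $N$ draws from the posterior. The resulting class dominates every rule in both realized proportions, up to an expected excess that tends to zero as $N,m\to\infty$. The number of draws needed depends neither on $m$ nor on the dependence structure. Since the comparison concerns the proportions themselves, one class serves for expectations and for exceedance probabilities at every level.

Section~\ref{sec:opt} introduces the class, proves the main theorem and constructs the oracle procedure. Section~\ref{sec:studies} contains two analytical studies, on the cost of keeping the Glfdr ranking and on the sharpness of the theorem. Section~\ref{sec:end} discusses related work and limitations.

\section{Optimal Rules}\label{sec:opt}

In this section we (i) define reweighted Bayes rules, (ii) show that they nearly dominate every rule in the realized proportions, and (iii) select an oracle procedure from among them. The letter $C$ denotes a universal constant that may change from line to line. We write $|z|=\sum_i z_i$ for $z\in[0,1]^m$.

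\subsection{The reweighted Bayes rule}

Let $u^{(0)}=E[u\mid\X]$ and $v^{(0)}=E[v\mid\X]$. Let $(u^{(j)},v^{(j)})$, $j=1,\ldots,N$, be draws from the posterior law of $(u,v)$. Given $\X$, they are independent of each other and of the true $(u,v)$. For a vector of non-negative costs $\bc=(\lambda_j,\nu_j)_{j=0}^N$ define
\[
L_i(\bc)=\sum_{j=0}^N\bigl(\nu_jv_i^{(j)}-\lambda_ju_i^{(j)}\bigr).
\]
The risk $\sum_j\{\lambda_j\,d\cdot u^{(j)}+\nu_j(\one-d)\cdot v^{(j)}\}$ is minimized over $d\in\{0,1\}^m$ by rejecting where $L_i(\bc)>0$ and accepting where $L_i(\bc)<0$. For $\lambda_0,\nu_0>0$ this amounts to comparing the \emph{reweighted Glfdr}
\[
T_i(\bc)=\frac{\sum_j\lambda_ju_i^{(j)}}{\sum_j\lambda_ju_i^{(j)}+\sum_j\nu_jv_i^{(j)}}
\]
with $1/2$. For $N=0$ it is the Bayes rule of \citet{HSZ}.

Ties are resolved by a second cost vector and independent uniform variables $U_1,\ldots,U_m$ on $(0,1)$. Let $\cG_N$ consist of $\zero$, $\one$ and all vectors $d$ with
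\begin{equation}\label{class}
d_i=I\{L_i(\bc)>0\}+I\{L_i(\bc)=0,\ L_i(\bc')>U_i\},
\end{equation}
where $\bc,\bc'\ge0$ and $\bc$ has $\lambda_0,\nu_0>0$. This set contains every rejection set obtained by thresholding the Glfdr. Since $m$ affine functions on $\mathbb R^n$ have at most $(2m+1)^n$ sign patterns,
\begin{equation}\label{size}
\#\cG_N\le 2+(2m+1)^{4N+4}.
\end{equation}

\begin{theorem}\label{thm:bayes}
Let $\delta$ be any rule, randomized independently of the draws and of the $U_i$. There is a vector $z\in[0,1]^m$, determined by $\delta$, $\X$ and the draws, such that
\begin{equation}\label{dom}
z\cdot u^{(j)}\le\delta\cdot u^{(j)},\qquad z\cdot v^{(j)}\ge\delta\cdot v^{(j)},\qquad j=0,\ldots,N,
\end{equation}
and the rule $\delta^\circ_i=I(z_i>U_i)$ takes values in $\cG_N$. Moreover, $\mFDR(\delta^\circ)\le\mFDR(\delta)$ and $\mFNR(\delta^\circ)\le\mFNR(\delta)$.
\end{theorem}

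\begin{proof}
The points of $[0,1]^m$ satisfying \eqref{dom} form a polytope that contains $\delta$. Among the maximizers of $z\cdot(v^{(0)}-u^{(0)})$ on this polytope, let $z$ be the one of least Euclidean norm. We use twice the fact that a convex program with affine inequality constraints and a finite value has non-negative Lagrange multipliers \citep[Theorem 28.2]{Rock}.

For the linear program, this shows that $z$ maximizes $\sum_i z_iL_i(\bc)$ over $[0,1]^m$ for some $\bc\ge0$ with $\lambda_0,\nu_0\ge1$. Hence $z_i=I\{L_i(\bc)>0\}$ whenever $L_i(\bc)\ne0$.

The set of maximizers is defined by one more inequality, a lower bound on $z\cdot(v^{(0)}-u^{(0)})$. So $z$ also minimizes $\sum_i\{z_i^2/2-z_iL_i(\bc')\}$ over $[0,1]^m$ for some $\bc'\ge0$. This gives $z_i=\min\{1,L_i(\bc')_+\}$, and $\delta^\circ$ has the form \eqref{class}. The vector $z$ and membership in $\cG_N$ are semialgebraic in their inputs, and therefore measurable.

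Finally, $E[\delta^\circ\cdot u]=E[z\cdot u^{(0)}]\le E[\delta\cdot u]$, and likewise $E[\delta^\circ\cdot v]\ge E[\delta\cdot v]$. Both marginal rates are non-decreasing in the first of these quantities and non-increasing in the second.
\end{proof}

\subsection{Optimal Multiple Testing Procedure}

The realized excess of a decision $d'$ over a decision $d$ is
\[
r(d',d)=\{\FDP(d')-\FDP(d)\}_++\{\FNP(d')-\FNP(d)\}_+ .
\]
It is at most $2$ and satisfies the triangle inequality. The positive parts are taken before any averaging, so gains in some states of nature cannot offset losses in others. For fixed vectors write $\bar r(d',d)=E[r(d',d)\mid\X]$.

A \emph{list} $\cL$ is a non-empty subset of $\{0,1\}^m$ formed from $\X$ and independent random numbers. Its \emph{deficiency} is
\[
\defi(\cL)=\sup_\delta E\min_{d'\in\cL}\bar r(d',\delta),
\]
where $\delta$ ranges over all rules, each using random numbers of its own. Thus, for every rule $\delta$, some rule $\delta'$ with values in $\cL$ has $E\,r(\delta',\delta)\le\defi(\cL)$.

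We say that the weights have \emph{range} $\kappa$ if they lie almost surely in an interval $[a,b]$ with $0<a\le1\le b$ and $b/a=\kappa$.

\begin{theorem}\label{thm:main}
Consider model \eqref{model} under \eqref{assume}.
\begin{enumerate}
\item[(i)] There are numbers $\Delta(N,m)$, otherwise depending only on $(\pi_0,h,s)$, such that $\Delta(N,m)\to0$ as $\min(N,m)\to\infty$ and, for every $f$ and every dependence structure,
\[
\defi(\cG_N)\le\Delta(N,m).
\]
\item[(ii)] If the weights have range $\kappa$ and $N\ge2$, then
\[
\defi(\cG_N)\le C\kappa\Bigl(\sqrt{\frac{\log N}{N}}+m^{-1/3}\Bigr).
\]
\item[(iii)] Let $\Lambda$ be the larger of the top eigenvalues of $\mathrm{Cov}(u\mid\X)$ and $\mathrm{Cov}(v\mid\X)$. If the weights have range $\kappa=b/a$, then
\[
\defi(\cG_0)\le C\kappa\Bigl(\frac{1+E\Lambda/b^2}{m}\Bigr)^{1/3}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems~\ref{thm:bayes} and \ref{thm:main} extend Theorem 2.2 of \citet{HSZ}. The class $\cG_N$ contains their oracle and loses nothing in the marginal rates. Its optimality now also covers the realized proportions, still with no restriction on dependence. Part (iii) shows that, for weights of bounded range, their ranking suffices when $E\Lambda=o(m)$.
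\end{remark}

The proof rests on two lemmas, for which we need some notation. Fix $0<\rho\le1/2$ and $0<a\le1\le b$, and put $\kappa=b/a$ and $t=a\rho m$. These constants enter only the analysis. For $x,y,\sigma\ge0$ let $\psi_\sigma(x,y)=x/\max(x+y,\sigma)$. This function is non-decreasing in $x$ and non-increasing in $y$ and in $\sigma$. If $Y=\max(x+y,\sigma)>0$, then
\begin{equation}\label{lip}
|\psi_\sigma(x',y')-\psi_\sigma(x,y)|\le\frac{2(|x'-x|+|y'-y|)}{Y}.
\end{equation}
Indeed, with primes marking values at $(x',y')$, we have $\psi-\psi'=\{x-x'+\psi'(Y'-Y)\}/Y$ and $0\le\psi'\le1$.

For $z\in[0,1]^m$ put
\[
F_\sigma(z)=\psi_\sigma(z\cdot u,\,z\cdot v),\qquad
G_\sigma(z)=\psi_\sigma\bigl((\one-z)\cdot v,\,(\one-z)\cdot u\bigr),
\]
so that $F_0=\FDP$ and $G_0=\FNP$. Define $r_t$ as $r$, with $F_t,G_t$ in place of $F_0,G_0$. A tilde indicates that $s$ is replaced by $\min\{b,\max(a,s)\}$, so that $a\le\tilde w_i\le b$. Finally let
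\[
D=\sum_i|w_i-\tilde w_i|,\qquad
\Omega=\max\Bigl\{\frac{d\cdot w}{\one\cdot w}:\ d\in\{0,1\}^m,\ |d|\le\rho m\Bigr\}.
\]
By \eqref{lip},
\begin{equation}\label{clip}
|\tilde F_t-F_t|\le 2D/t,\qquad|\tilde G_t-G_t|\le2D/t,\qquad|\tilde r_t-r_t|\le8D/t .
\end{equation}

\begin{lemma}\label{lem:trim}
For $d\in\{0,1\}^m$, let $d^\flat=\zero$ if $|d|<\rho m$, let $d^\flat=\one$ if $|\one-d|<\rho m$, and let $d^\flat=d$ otherwise. Then $r(d^\flat,d)\le\Omega$. Moreover, for every $d'\in\{0,1\}^m$,
\[
r(d^\flat,d')\le\tilde r_t(d,d')+\Omega+8D/t .
\]
\end{lemma}

\begin{proof}
If $|d|<\rho m$, then $F_0(d^\flat)=0$ and
\[
G_0(d^\flat)=\frac{(\one-d)\cdot v+d\cdot v}{\one\cdot w}\le G_0(d)+\Omega .
\]
If $|\one-d|<\rho m$, then in the same way $G_0(d^\flat)=0$ and $F_0(d^\flat)\le F_0(d)+\Omega$. This proves the first claim. It also gives
\begin{align*}
r(d^\flat,d')\le\Omega&+\{F_0(d)-F_0(d')\}_+\,I(|d|\ge\rho m)\\
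&+\{G_0(d)-G_0(d')\}_+\,I(|\one-d|\ge\rho m).
\end{align*}
If $|d|\ge\rho m$, then $d\cdot\tilde w\ge t$. In that case $\tilde F_0(d)=\tilde F_t(d)$, and \eqref{lip} gives $F_0(d)\le\tilde F_t(d)+2D/t$. Also $F_0(d')\ge F_t(d')\ge\tilde F_t(d')-2D/t$. The same argument applies to $G$ when $|\one-d|\ge\rho m$, and the second claim follows.
\end{proof}

\begin{lemma}\label{lem:unif}
Let $\tilde r_t^{(j)}$ denote $\tilde r_t$ evaluated at the $j$th draw. For $N\ge1$,
\[
E\sup_{z,z'\in[0,1]^m}\Bigl\{E[\tilde r_t(z,z')\mid\X]-\frac1N\sum_{j=1}^N\tilde r_t^{(j)}(z,z')\Bigr\}
\le192\,\kappa\sqrt{\frac{\log(2/\rho)}N}.
\]
\end{lemma}

\begin{proof}
We work conditionally on $\X$. Let
\[
\mathcal P=\{p\ge0:\ |p|\le1,\ \max_ip_i\le1/(\rho m)\}.
\]
For $z\in[0,1]^m$ the vector $p=z/\max(|z|,\rho m)$ lies in $\mathcal P$, and
$\tilde F_t(z)=\psi_a(p\cdot u,\,p\cdot\tilde v)$.
If $|z|\le\rho m$, this identity is a rescaling. If $|z|>\rho m$, it holds because $z\cdot\tilde w\ge t$ and $p\cdot\tilde w\ge a$. The same applies to $\tilde G_t$, with $\one-z$ in place of $z$ and with $u,\tilde v$ interchanged.

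Hence $\tilde r_t(z,z')=H(g_1,\ldots,g_8)$, where $H$ is a fixed function and each $g_k$ is $p\cdot u$ or $p\cdot\tilde v$ for some $p\in\mathcal P$. Extend $H$ to $\mathbb R^8$ by taking positive parts of its arguments. By \eqref{lip}, it is Lipschitz in the Euclidean norm with constant $2\sqrt8/a\le6/a$.

Let $\varepsilon_j$ and $\varepsilon_{jk}$ be independent random signs. By symmetrization \citep[Lemma 26.2]{SSBD}, the quantity to be bounded is at most $(2/N)E\sup\sum_j\varepsilon_jH(g^{(j)})$. The vector contraction inequality \citep[Corollary 4]{Maurer} states that, for an $L$-Lipschitz function $H$ and any family of vectors $(g^{(j)})_{j\le N}$,
\[
E\sup\sum_j\varepsilon_jH(g^{(j)})\le\sqrt2\,L\,E\sup\sum_{j,k}\varepsilon_{jk}g_k^{(j)}.
\]
Given the draws, the last expectation is at most a sum of eight terms of the form $E\sup_{p\in\mathcal P}p\cdot Z$. Here $Z_i=\sum_j\varepsilon_jy_i^{(j)}$ with $0\le y_i^{(j)}\le b$. For $\beta>0$ and $p\in\mathcal P$, convexity gives
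\[
e^{\beta p\cdot Z}\le1-|p|+\sum_ip_ie^{\beta Z_i}\le1+\frac1{\rho m}\sum_ie^{\beta Z_i}.
\]
Since $Ee^{\beta Z_i}\le e^{\beta^2b^2N/2}$, Jensen's inequality yields
\[
E\sup_{p\in\mathcal P}p\cdot Z\le\inf_{\beta>0}\Bigl\{\frac{\log(2/\rho)}\beta+\frac{\beta b^2N}2\Bigr\}=b\sqrt{2N\log(2/\rho)}.
\]
Multiplying by $(2/N)\cdot\sqrt2\cdot(6/a)\cdot8$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\delta$, take $z$ and $\delta^\circ$ from Theorem~\ref{thm:bayes}. The rule $\delta'=(\delta^\circ)^\flat$ takes values in $\cG_N$. By Lemma~\ref{lem:trim},
\begin{equation}\label{split}
r(\delta',\delta)\le\Omega+8D/t+\tilde r_t(\delta^\circ,z)+\tilde r_t(z,\delta).
\end{equation}

Given everything except the $U_i$, the $\delta^\circ_i$ are independent Bernoulli$(z_i)$ variables. So $\delta^\circ\cdot u$ and $\delta^\circ\cdot\tilde v$ have means $z\cdot u$ and $z\cdot\tilde v$, and variances at most $b\,z\cdot\tilde w$. By \eqref{lip}, the conditional mean of $|\tilde F_t(\delta^\circ)-\tilde F_t(z)|$ is at most
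\[
\frac{4\sqrt{b\,z\cdot\tilde w}}{\max(z\cdot\tilde w,t)}\le4\sqrt{b/t}.
\]
Using $\one-z$ gives the same bound for $\tilde G_t$. Thus $E\,\tilde r_t(\delta^\circ,z)\le8\sqrt{\kappa/(\rho m)}$.

By \eqref{dom} and the monotonicity of $\psi_t$, the excess $r_t(z,\delta)$ is zero at every draw. By \eqref{clip}, $\tilde r_t^{(j)}(z,\delta)\le8D^{(j)}/t$, where $D^{(j)}$ is $D$ at the $j$th draw and has the same law as $D$. Given $\X$, the pair $(z,\delta)$ is independent of the true state. Lemma~\ref{lem:unif} therefore gives
\[
E\,\tilde r_t(z,\delta)\le 8ED/t+192\,\kappa\sqrt{\log(2/\rho)/N}.
\]
Substituting in \eqref{split}, we obtain
\begin{equation}\label{master}
\defi(\cG_N)\le E\Omega+\frac{16\,E|w_1-\tilde w_1|}{a\rho}+8\sqrt{\frac{\kappa}{\rho m}}+192\,\kappa\sqrt{\frac{\log(2/\rho)}N}.
\end{equation}

(i) Let $a',b'>0$. By Markov's inequality, the probability that more than half of the weights are below $a'$ is at most $2P(w_1<a')$. Off that event $\one\cdot w\ge a'm/2$. Hence
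\[
E\Omega\le2P(w_1<a')+\frac{2\{\rho b'+E(w_1-b')_+\}}{a'}.
\]
Also $E|w_1-\tilde w_1|\le aP(w_1<a)+E(w_1-b)_+$. Insert both bounds in \eqref{master}, and let $\Delta(N,m)$ be the infimum over $a',b',\rho,a,b$. It depends on the model only through the law of $w_1$, which is positive and integrable by \eqref{assume}. Choosing $a',b',\rho,a,b$ in this order makes the bounds on the first two terms of \eqref{master} as small as we wish. The last two terms then tend to zero as $\min(N,m)\to\infty$.

(ii) Now $D=0$ and $\Omega\le\kappa\rho$. Take $\rho=\max(N^{-1/2},m^{-1/3})$ in \eqref{master}. If this value exceeds $1/2$, the claim follows from $r\le2$.

(iii) Again $D=0$ and $\Omega\le\kappa\rho$, and only the last term of \eqref{split} needs a new bound. Let $F_t^{(0)},G_t^{(0)}$ be $F_t,G_t$ evaluated at $(u^{(0)},v^{(0)})$. By \eqref{dom}, both are no larger at $z$ than at $\delta$. For fixed $y\in[0,1]^m$, \eqref{lip} gives
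\[
E\bigl[|F_t(y)-F_t^{(0)}(y)|\bigm|\X\bigr]\le\frac{4\sqrt{\Lambda|y|}}{a\max(|y|,\rho m)}\le\frac4a\sqrt{\frac\Lambda{\rho m}},
\]
and the final bound holds for $G_t$ as well. Applying this to $y=z$ and $y=\delta$, we get
\[
\defi(\cG_0)\le\kappa\rho+8\sqrt{\frac\kappa{\rho m}}+16\,\kappa\sqrt{\frac{E\Lambda}{b^2\rho m}}.
\]
Take $\rho=\{(1+E\Lambda/b^2)/m\}^{1/3}$. As before, the claim is trivial if this exceeds $1/2$.
\end{proof}

We can now define a procedure that makes no reference to a competitor. Fix $\alpha\in(0,1)$. Take $\varphi(x)=x$ for $\FDR$ control, or $\varphi(x)=I(x>\gamma)$ for exceedance control with tolerance $\gamma\in(0,1)$. Put
\[
e_1(d)=E[\varphi(\FDP(d))\mid\X],\qquad e_2(d)=E[\FNP(d)\mid\X].
\]
For $\tau\ge0$, let $\delta_\tau^-$ and $\delta_\tau^+$ be the minimizers of $e_2+\tau e_1$ over $\cG_N$ with the smallest and the largest value of $e_1$. Remaining ties are broken lexicographically.

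\begin{definition}[The Oracle Procedure]
Let $\tau^*=\inf\{\tau\ge0:Ee_1(\delta_\tau^-)\le\alpha\}$. If $\tau^*=0$, put $\delta^{\rm or}=\delta_0^-$. Otherwise let $\delta^{\rm or}$ choose between $\delta^-_{\tau^*}$ and $\delta^+_{\tau^*}$ by an independent coin, weighted so that $Ee_1(\delta^{\rm or})=\alpha$.
\end{definition}

\begin{theorem}\label{thm:oracle}
For all $N$ and $m$, the oracle procedure exists and satisfies $E\varphi(\FDP(\delta^{\rm or}))\le\alpha$.
\begin{enumerate}
\item[(i)] Under $\FDR$ control, every rule $\delta$ with $\FDR(\delta)\le\alpha$ satisfies
\[
\FNR(\delta^{\rm or})\le\FNR(\delta)+\defi(\cG_N)/\alpha .
\]
\item[(ii)] Under exceedance control, for $0<\eta\le\gamma$, every rule $\delta$ with $P\{\FDP(\delta)>\gamma-\eta\}\le\alpha$ satisfies
\[
\FNR(\delta^{\rm or})\le\FNR(\delta)+\defi(\cG_N)/(\alpha\eta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
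Comparison with $\zero\in\cG_N$ shows that $\tau e_1(\delta_\tau^-)\le1$, so $\tau^*\le1/\alpha$. Since $\cG_N$ is finite, $e_1(\delta_\tau^-)$ tends to $e_1(\delta^-_{\tau^*})$ as $\tau\downarrow\tau^*$, and to $e_1(\delta^+_{\tau^*})$ as $\tau\uparrow\tau^*$. By bounded convergence, $Ee_1(\delta^-_{\tau^*})\le\alpha$, and $Ee_1(\delta^+_{\tau^*})\ge\alpha$ if $\tau^*>0$. This proves existence and error control.

Given $\delta$, choose $\delta'$ with values in $\cG_N$ and $E\,r(\delta',\delta)\le\defi(\cG_N)$. The minimizing property of $\delta^{\rm or}$ gives
\[
\FNR(\delta^{\rm or})\le\FNR(\delta')+\tau^*\{E\varphi(\FDP(\delta'))-\alpha\}.
\]
Write $E\,r(\delta',\delta)=r_1+r_2$, where $r_1$ comes from $\FDP$ and $r_2$ from $\FNP$. Then $\FNR(\delta')\le\FNR(\delta)+r_2$. The expression in braces is at most $r_1$ in case (i). By Markov's inequality it is at most $r_1/\eta$ in case (ii). Both claims follow from $\tau^*\le1/\alpha$.
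\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}(i), any choice $N=N_m\to\infty$ makes the oracle asymptotically optimal for $\FDR$ and $\FNR$, uniformly over all dependence structures. In part (ii) the slack $\eta$ may also tend to zero, provided $\Delta(N,m)/\eta\to0$. For $s\equiv1$, this gives a nearly optimal exceedance procedure beyond the independent and exchangeable models of \citet{BFSS}, with power measured here by the FNR.
\end{remark}

\section{Analytical Studies Related to the Oracle Procedure}\label{sec:studies}

The first study asks whether a better cutoff along the Glfdr ranking could replace reweighting. The second asks how short a list of small deficiency can be, whatever the form of its members.

\subsection{Study 1: The cost of keeping the ranking}

Call a rule \emph{ranked} if $\delta_i\ge\delta_j$ whenever $T_i<T_j$. Its cutoff may be random and may depend on all the data.

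\begin{proposition}\label{prop:rank}
Let $\alpha\in(0,1)$. In every model, a coin toss between $\zero$ and $\one$ attains $\FDR\le\alpha$ and $\FNR\le(1-\sqrt\alpha)^2$. For every $\epsilon>0$, each of the following occurs with $s(\mu)=\mu^2$, a fixed $\pi_0$, a fixed two-point $h$, and infinitely many $m$.
\begin{enumerate}
\item[(i)] Some rule has $\FDR\le\alpha$ and $\FNR\le\epsilon$, while every ranked rule with $\FDR\le\alpha$ has $\FNR\ge(1-\sqrt\alpha)^2-\epsilon$.
\item[(ii)] The oracle of \citet{HSZ}, which uses the largest Glfdr threshold with $\mFDR\le\alpha$, has $\FDR\ge1-\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\beta=\FDR(\one)$, so that $\FNR(\zero)=1-\beta$. If $\beta\le\alpha$, use $\one$. Otherwise use $\one$ with probability $\alpha/\beta$. This gives $\FNR=(1-\beta)(1-\alpha/\beta)\le(1-\sqrt\alpha)^2$.

For the examples, fix a rational $\beta\in(0,1)$ and $\eta\in(0,\alpha\beta)$, and let $\beta m$ be an integer. Let $A$ be a uniformly random set of $\beta m$ indices and $B$ its complement. Let $X_i$ be $I(i\in A)$ plus independent uniform noise on $(0,1)$, so that $\X$ reveals $A$. Independently of $\X$, one of two states occurs. With probability $1-\eta$, $\mu_i=0$ on $A$ and $\mu_i=1$ on $B$. With probability $\eta$, $\mu_i=1/\eta$ on $A$ and $\mu_i=0$ on $B$. The law of $\mu_i$ depends on neither $i$ nor $m$, so this is an instance of \eqref{model}.

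Rejecting $B$ gives $\FDR=\FNR=\eta$. However, the Glfdr equals $\eta$ on $B$ and $(1-\eta)/(1-\eta+1/\eta)<\eta$ on $A$. A non-empty ranked rejection set therefore lies in $A$ or contains $A$, and it has $\FDP\ge\beta$ in the first state. If a ranked rule with $\FDR\le\alpha$ rejects something with probability $p$, then $(1-\eta)\beta p\le\alpha$. Hence
\[
\FNR\ge(1-\eta)(1-p)(1-\beta)\ge(1-\beta)(1-\eta-\alpha/\beta).
\]
Taking $\beta$ near $\sqrt\alpha$ and $\eta$ small proves (i).

Next, $E[\one\cdot u]\le m$ and $E[\one\cdot v]\ge\beta m/\eta$, so $\mFDR(\one)\le\eta/\beta<\alpha$. The marginal oracle thus rejects everything and has $\FDR\ge(1-\eta)\beta$. Taking $\beta$ near $1$ and $\eta$ small proves (ii).
\end{proof}

The worst-case loss in $\FNR$ from keeping the ranking is therefore exactly $(1-\sqrt\alpha)^2$, about $0.60$ at $\alpha=0.05$. In each of these examples the loss of $\delta^{\rm or}$ tends to zero as $N,m\to\infty$.

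\subsection{Study 2: The number of rejection sets needed}

Let $K(\epsilon,\kappa)$ be the least $K$ such that, for every $m$ and every model \eqref{model} with weights of range $\kappa$, some list with at most $K$ members has deficiency at most $\epsilon$.

\begin{theorem}\label{thm:list}
There are universal constants $c_0,\epsilon_0,C>0$ such that, for $\kappa\ge1$ and $0<\epsilon\le\epsilon_0$,
\[
c_0\,\frac{\kappa}{\epsilon^2}\log\frac1\epsilon\ \le\ \log K(\epsilon,\kappa)\ \le\ C\,\frac{\kappa}{\epsilon^2}\log\frac\kappa\epsilon .
\]
The two bounds have the same order when $\epsilon\le1/\kappa$. Moreover, $\cG_N$ has a sublist whose size obeys the upper bound and whose deficiency is at most $\defi(\cG_N)+\epsilon$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
We shorten an arbitrary list $\cL$ containing $\zero$ and $\one$, at a cost of $\epsilon$ in deficiency. The two claims follow by taking $\cL=\{0,1\}^m$ and $\cL=\cG_N$.

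Put $\rho=\epsilon/\kappa$, $R=\lceil64^2\kappa/\epsilon^2\rceil$ and $n=\lceil8R/\rho\rceil$. Fix $\X$. Identify $d$ with the pair of random variables $(\FDP(d),\FNP(d))$. Measure the distance between two pairs by the sum of the posterior $L^1$ distances of their components. This distance dominates $\bar r$.

Among the $d\in\cL$ with $\rho m\le|d|\le(1-\rho)m$, choose greedily a maximal set $\mathcal S$ whose pairwise distances exceed $\epsilon$. For the remaining sizes of $d$, Lemma~\ref{lem:trim} gives $r(d^\flat,d)\le\kappa\rho=\epsilon$. So $\mathcal S\cup\{\zero,\one\}$ has deficiency at most $\defi(\cL)+\epsilon$, and it remains to count $\mathcal S$.

Draw an infinite sequence of independent uniform indices from $\{1,\ldots,m\}$. For $d\in\mathcal S$, estimate $\FDP(d)$ by the same ratio computed from the first $R$ indices in the sequence that $d$ rejects. Estimate $\FNP(d)$ from the first $R$ that it accepts. Fix the state, and let $x,y$ be the averages of $u_i,v_i$ over the rejected hypotheses. Their sample versions have variances at most $b(x+y)/R$, and $x+y\ge a$. By \eqref{lip}, the first estimate has mean absolute error at most $4\sqrt{\kappa/R}$. So does the second.

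By Fubini's theorem and Markov's inequality, the estimated pair is within distance $32\sqrt{\kappa/R}\le\epsilon/2$ of $d$ with probability at least $3/4$. Each of the two waiting times has mean at most $R/\rho$, so both are at most $n$ with probability at least $3/4$. Hence there is a sequence for which both events hold for at least half of the members of $\mathcal S$.

Given this sequence, the estimated pair is determined by the two $R$-tuples of positions used. Two members of that half cannot use the same tuples, since their distance exceeds $\epsilon$. Thus $\#\mathcal S\le2n^{2R}$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $q=1/(\kappa+1)$. Let $R$ be the largest even integer not exceeding $\kappa/(820\epsilon)^2$, and let $M=\lfloor R/(400\epsilon)\rfloor$. If $\epsilon_0$ is small enough, then
\[
R\ge\frac{\kappa}{2(820\epsilon)^2},\qquad qR\ge64,\qquad M\ge\frac R{800\epsilon}\ge2R .
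\]
For any $n\ge1$, divide $m=13Mn$ indices at random into $13M$ labelled blocks of size $n$. Let $X_i$ be the label of the block containing $i$, plus independent uniform noise on $(0,1)$. On block $l\le M$ put $\mu_i=\sqrt\kappa\,\xi_l$, where the $\xi_l$ are independent Bernoulli$(q)$ variables, independent of $\X$. All other blocks are null. With $s(\mu)=\mu^2$, this is an instance of \eqref{model} with weights in $\{1,\kappa\}$.

The competitor chooses a uniformly random set $A\subset\{1,\ldots,M\}$ of size $R$ and rejects the blocks in $A$. Call this decision $d_A$. We fix $\X$ and a vector $d$, and show that $\bar r(d,d_A)\ge2\epsilon$ for almost every choice of $A$, in the sense of \eqref{rare} below. Removing true nulls from $d$ increases neither proportion. We may therefore assume that $d$ rejects only within the first $M$ blocks.

\smallskip\noindent\emph{Case $d=\zero$.} Let $y_A$ and $y'$ be the averages of $\xi_l$ over $A$ and over the other $M-R$ blocks with $l\le M$. By Chebyshev's inequality, both lie in $[q/2,3q/2]$ with probability at least $1-8/(qR)\ge7/8$. In units of $n$, let $V,S$ be the null and non-null weights rejected by $d_A$, and let $V',S'$ be those it accepts. Since $1/2\le\kappa q\le1$, on this event
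\[
S\ge R/4,\qquad V\le R,\qquad S'\le3M/2,\qquad V'\ge12M,
\]
and the total weight $W=V+S+V'+S'$ is at most $15M$. Therefore
\[
\FNP(\zero)-\FNP(d_A)=\frac{SV'-S'V}{W(S'+V')}\ge\frac R{150M}.
\]
It follows that $\bar r(\zero,d_A)\ge R/(200M)\ge2\epsilon$ for every $A$.

\smallskip\noindent\emph{Case $d\ne\zero$.} Let $p_l$ be the fraction of the rejections of $d$ that fall in block $l$, and let $y_d=\sum_lp_l\xi_l$. The set $B=\{l:p_l>1/(2R)\}$ has fewer than $2R$ elements. Suppose that $\#(A\cap B)\le R/2$, and put
\[
Y=\sum_{l\in A\setminus B}(1/R-p_l)(\xi_l-q).
\]
This sum has at least $R/2$ terms, with coefficients in $[1/(2R),1/R]$. Hence $\sigma^2=EY^2\ge q/(16R)\ge1/R^2$ and $EY^4\le3\sigma^4+\sigma^2/R^2\le4\sigma^4$. By H\"older's inequality, $E|Y|\ge\sigma^3/(EY^4)^{1/2}\ge\sigma/2$.

The variable $y_A-y_d$ has mean zero, and $Y$ is its conditional expectation given $(\xi_l)_{l\in A\setminus B}$. Thus
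\[
E(y_A-y_d)_+\ge\tfrac12E|Y|\ge\tfrac1{16}\sqrt{q/R}.
\]
Since $(x-q)_+\le x^2/(4q)$, we also have $E(y_A-2q)_+\le1/(4R)\le\frac1{32}\sqrt{q/R}$.

Now $\FDP(d)=g(y_d)$ and $\FDP(d_A)=g(y_A)$, where $g(y)=(1-y)/\{1+(\kappa-1)y\}$. The function $g$ is decreasing, with $g'\le-\kappa/9$ on $[0,2q]$. Consequently
\[
\bar r(d,d_A)\ge\frac\kappa9\bigl\{E(y_A-y_d)_+-E(y_A-2q)_+\bigr\}
\ge\frac\kappa{288}\sqrt{\frac qR}\ge\frac1{410}\sqrt{\frac\kappa R}\ge2\epsilon .
\]

\smallskip
So $\bar r(d,d_A)<2\epsilon$ requires $d\ne\zero$ and $\#(A\cap B)>R/2$. Over the random choice of $A$,
\begin{equation}\label{rare}
P\{\bar r(d,d_A)<2\epsilon\}\le\binom R{R/2}\Bigl(\frac{2R}M\Bigr)^{R/2}\le(6400\,\epsilon)^{R/2}.
\end{equation}
If a list has fewer than $\frac12(6400\,\epsilon)^{-R/2}$ members, then with probability greater than $1/2$ all of them have $\bar r(d,d_A)\ge2\epsilon$. Its deficiency then exceeds $\epsilon$. Taking logarithms completes the proof.
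\end{proof}

\begin{remark}
Fix $\kappa$ and combine this lower bound with \eqref{size}. With $n=\lceil1/\epsilon\rceil$ we have $m^{-1/3}=o(\epsilon)$ and $\log m=O(\log(1/\epsilon))$, and $\defi(\cG_N)\le\epsilon$ forces $N$ to be at least of order $\epsilon^{-2}$. So the exponent $1/2$ of $N$ in Theorem~\ref{thm:main}(ii) cannot be increased. With $n=1$ the coordinates are independent given $\X$, the quantity $\Lambda$ is bounded, and $m$ is of order $\epsilon^{-3}$, while $\defi(\cG_0)>\epsilon$ for small $\epsilon$. So the exponent $1/3$ in Theorem~\ref{thm:main}(iii) cannot be increased either.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

The model, the severity weights and the Glfdr are those of \citet{HSZ}. For their marginal rates one ranking suffices under any dependence. For the realized proportions it can fail badly, and reweighting a number of posterior draws that is free of $m$ restores optimality up to any prescribed error when $m$ is large.

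Weighted proportions with known weights go back to \citet{BH97}. Optimality with known or covariate-based weights is studied by \citet{BCDS} and \citet{HLG}, under marginal or population constraints. Posterior sampling was used by \citet{SRCGS} to approximate an oracle ranking. Ratios with unobserved denominators also arise for the F-measure and the Jaccard index in set prediction; see \citet{CKPV}, \citet{Waegeman} and \citet{Zhang}. That work concerns a single expected score, whereas Theorem~\ref{thm:main} compares two realized proportions with those of every competitor.

Several of our tools are borrowed. The duality in Theorem~\ref{thm:bayes} is a form of the Neyman--Pearson lemma with several constraints \citep{DW}, followed by randomized rounding \citep{RT}. Sampling and linear programming were combined for dense optimization problems by \citet{AKK}. The last step of Lemma~\ref{lem:unif} is the entropy bound for linear classes, as in \citet{KST}. The choice of the oracle by a single multiplier follows \citet{HR}. The counting argument in Theorem~\ref{thm:list} joins Maurey's sampling method \citep{Pisier} with the random-sample packing argument of \citet{Dudley}.

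The results have three limitations. First, as in \citet{HSZ}, the procedure assumes a known model. Second, optimality holds up to an additive error, which suits a fixed $\pi_0$ but says little when the proportion of signals tends to zero. Third, the search over $\cG_N$ involves polynomially many sets in $m$, but with a degree that grows with $N$. Theorem~\ref{thm:list} shows that long lists are unavoidable for dominating all rules at once. It does not exclude a faster search for one fixed criterion.

\end{document}
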